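\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tq}{\mathbb{T}^q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\post}[1]{\langle#1\rangle}
\calclayout

\begin{document}

\title[The regularity threshold for the two-sample problem]{The regularity threshold for the Gaussian approximation of the two-sample problem on multidimensional tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

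\begin{abstract}
Two independent Poisson processes are observed on the $q$-dimensional torus, and one tests whether their intensities agree. The pooled density $f$ is unknown and $\alpha$-H\"older, and the relative difference of the intensities is $s$-H\"older. We prove that this problem can be replaced, for every set of alternatives, by signal detection in Gaussian white noise with $f$ known if and only if $\alpha>\min(q/4,\,q/2-s)$. Above this threshold, each set of alternatives admits a test that does not use $f$, keeps its level under every null intensity, and attains the Gaussian maximin power at all $f$ simultaneously, up to polynomially small changes in the power and in the relative sample size. Exact separation constants are therefore inherited from the Gaussian model, even at smoothness levels not covered by Le Cam equivalence. At the threshold the approximation fails. Below it, some alternatives that are detectable from polynomially fewer observations when $f$ is known become undetectable.
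\end{abstract}
\subjclass[2020]{62G10, 62G20, 62B15, 60G55, 60F05.}
\keywords{Two-sample problem; Poisson processes; Gaussian white noise; maximin tests; nuisance parameters; adaptation; interpolation.}
\maketitle

\section{Introduction}\label{sec:intro}

\noindent This paper determines how much regularity is needed for the two-sample problem for Poisson processes to have a Gaussian approximation that describes the best possible test against an arbitrary alternative. The problem is the following. Let $N_1$ and $N_2$ be independent Poisson processes on $\Tq=(\mathbb{R}/\mathbb{Z})^q$, with intensities $Rf_1/2$ and $Rf_2/2$ with respect to the Lebesgue measure $\nu$. Define the \emph{pooled density} and the \emph{contrast} by
\begin{equation*}
f=\frac{f_1+f_2}{2},\qquad u=\frac{f_1-f_2}{f_1+f_2}.
\end{equation*}
We take $\int f\,d\nu=1$, so that $R$ is the expected number of observations, and we write $\Prob_{R,f,u}$ and $\E_{R,f,u}$ for the law of the data and its expectation. The null hypothesis $f_1=f_2$ reads $u=0$. An alternative is a set $A$ of contrasts, that is, a constraint on the ratio $f_1/f_2$. Under both hypotheses $f$ is an unknown nuisance parameter.

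\medskip\noindent Bourguin and Durastanti \cite{BD18} studied the normal approximation of a needlet $U$-statistic under the null hypothesis. Their bounds depend on a regularity index of $f$ up to a critical value, and not beyond it. This raises the question of whether the regularity of $f$ matters for the two-sample problem itself, or only for a particular statistic or method of proof.

\medskip\noindent To make the question precise, consider the Gaussian model with the same Fisher information at $u=0$,
\begin{equation}\label{eq:wn}
dY(\theta)=u(\theta)\,d\theta+(Rf(\theta))^{-1/2}\,dW(\theta),\qquad\theta\in\Tq,
\end{equation}
where $W$ is a white noise and $f$ is \emph{known}. Fix a level $\gamma\in(0,1)$. Tests are measurable functions of the data with values in $[0,1]$. The maximin power against $A$ in the model \eqref{eq:wn} is
\begin{equation*}
\beta(R,f,A)=\sup\Big\{\inf_{u\in A}\E_u\,\varphi(Y)\ \colon\ \E_0\,\varphi(Y)\le\gamma\Big\},
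\end{equation*}
where the power against the empty set is $1$ by convention. We ask whether, for every $A$, one test based on $(N_1,N_2)$ asymptotically attains $\beta(R,f,A)$ at all $f$. When $f$ is $\alpha$-H\"older and the contrasts are $s$-H\"older, Theorem \ref{thm:main} shows that this is so exactly when
\begin{equation}\label{eq:threshold}
\alpha>\alpha_*:=\min\Big(\frac q4,\ \frac q2-s\Big).
\end{equation}

\medskip\noindent Since $A$ is arbitrary, there is no explicit statistic to which a central limit theorem could be applied. We work instead with the likelihood ratio of an arbitrary joint prior on $(f,u)$. Keeping the positions of the observations fixed, we gradually exchange their sample labels for Gaussian observations of $u$. If $m$ is the current posterior mean of $u$, the labels bring information at a rate given by the empirical $L^2$ norm of $m$, and the Gaussian observations at a rate given by its true $L^2$ norm. The two norms can be very different: the positions carry information on $f$, hence on $u$, so that $m$ depends on the very points at which it is evaluated. The core of the paper is the proof that the two norms agree on average, for all priors, under \eqref{eq:threshold}. Each of the two terms in \eqref{eq:threshold} requires its own argument.

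\subsection{An overview of the literature}\label{sub:overview}

\noindent Minimax testing in white noise is well understood for many alternatives, often with exact constants; see \cite{IS03}. Results for other models have usually been obtained one alternative at a time. Examples are \cite{IK07} for a single Poisson process, \cite{BT06,FLRB13} for separation rates in the two-sample problem, and \cite{MS18} for binary regression with an unknown smooth design density. The calibration by random signs used below is the one of Fromont, Laurent and Reynaud-Bouret \cite{FLRB13}.

\medskip\noindent The usual way to transfer all Gaussian results at once is Le Cam equivalence. On the unit interval, it holds for densities and Poisson intensities bounded away from zero with H\"older exponent above $1/2$ \cite{Nus96,BCLZ04,RSH18}, and it fails at $1/2$ \cite{BZ98}. For regression with random design in dimension $q$, it is proved in \cite{Rei08} for smoothness above $q/2$. Theorem \ref{thm:main} concerns testing only, but it applies when both $\alpha$ and $s$ are below $q/2$, and either of them may be arbitrarily small.

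\medskip\noindent The closest results on the price of an unknown nuisance function are those of Robins et al.\ \cite{RTLV09,RLMTV17}. For certain real-valued functionals, they show that estimation at the parametric rate is governed by whether two smoothness indices add up to $q/2$. Their upper bounds use higher order influence functions built for the functional at hand. Our negative result adapts the lower bound construction of \cite{RTLV09}. The main contribution here is the matching positive result, which shows that no alternative, whatever its shape, needs more regularity of $f$ than a half-space does.

\medskip\noindent Several ideas in the proof have other origins. Formulas expressing the derivative of a divergence through posterior means appear in \cite{GSV05} for Gaussian channels and in \cite{AW12} for Poisson channels; see \cite{LM26} for a recent use involving the Hellinger distance. Gaussian and non-Gaussian channels have been compared in terms of mutual information \cite{DAM17,KXZ16}, of low degree tests \cite{Kun24}, and of total variation in dimension one \cite{TP23}. No unknown design is present in these works. Controlling a posterior covariance by averaging over the amount of Gaussian information is familiar from stochastic localization \cite{Eld20}. Comparing empirical and true averages by stability under resampling is a standard idea of learning theory \cite{BE02}.

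\subsection{Main results}\label{sub:main}

\noindent For $\sigma>0$, let $r=\lceil\sigma\rceil-1$. The norm $\norm{\cdot}_{C^\sigma}$ is the maximum of the sup norms of the derivatives of order at most $r$ and of the $(\sigma-r)$-H\"older seminorms of those of order $r$. Fix $\alpha,s>0$ and $M\ge2$. The following two conditions are in force throughout.

\begin{condition}\label{cond:f}
The pooled density belongs to the set $\F$ of probability densities $f$ on $\Tq$ such that $f\ge1/M$ and $\norm{f}_{C^\alpha}\le M$.
\end{condition}

\begin{condition}\label{cond:u}
The contrast belongs to the set $\U$ of functions $u\colon\Tq\to[-1,1]$ such that $\norm{u}_{C^s}\le M$.
\end{condition}

\noindent A \emph{conditional test of level $\gamma$} is a test whose average over all ways of assigning the observed points to the two samples is at most $\gamma$, for every configuration of points. Such a test has level $\gamma$ whenever $f_1=f_2$, with no assumption on the common intensity.

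\begin{theorem}\label{thm:main}
Let $\alpha_*$ be given by \eqref{eq:threshold}.
\begin{enumerate}[(i)]
\item Assume that $\alpha>\alpha_*$. There exist $c>0$ and $R_0$, depending only on $(q,\alpha,s,M,\gamma)$, with the following property. For every $R\ge R_0$ and every $A\subset\U$, there is a conditional test $\varphi$ of level $\gamma$ such that
\begin{equation*}
\inf_{u\in A}\E_{R,f,u}\,\varphi\ \ge\ \beta\big((1-R^{-c})R,f,A\big)-R^{-c}\qquad\text{for all }f\in\F.
\end{equation*}
\item Assume that $\alpha\le\alpha_*$. For every $\kappa\in(0,1]$ there exist $\zeta>0$ and sets $A_R\subset\U$ such that, for large $R$, every test $\varphi$ with $\sup_{f\in\F}\E_{R,f,0}\,\varphi\le\gamma$ satisfies
\begin{equation}\label{eq:negative}
\inf_{f\in\F}\ \inf_{u\in A_R}\E_{R,f,u}\,\varphi\ \le\ \inf_{f\in\F}\beta(\kappa R,f,A_R)-\zeta.
\end{equation}
Furthermore, if $\alpha<\alpha_*$, there exist $c>0$ and sets $A_R\subset\U$ for which the left side of \eqref{eq:negative} is at most $\gamma+o(1)$ for all such tests, while $\inf_{f\in\F}\beta(R^{1-c},f,A_R)\to1$.
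\end{enumerate}
\end{theorem}

\noindent The power in (i) cannot be improved, even by a statistician who knows $f$. Let $\beta^{\rm P}(R,f,A)$ be the maximin power in the Poisson model among tests that may depend on $f$ and are only required to satisfy $\E_{R,f,0}\,\varphi\le\gamma$. The easiest case of our argument gives the following.

\begin{proposition}\label{prop:oracle}
For all $\alpha,s>0$ there is $c>0$ such that, for large $R$, all $f\in\F$ and all $A\subset\U$,
\begin{equation*}
\beta\big((1-R^{-c})R,f,A\big)-R^{-c}\le\beta^{\rm P}(R,f,A)\le\beta\big((1+R^{-c})R,f,A\big)+R^{-c}.
\end{equation*}
\end{proposition}

\begin{remark}
Knowing $f$ is the same as having an unlimited supply of unlabelled observations. Such data are thus asymptotically useless for every alternative if and only if $\alpha>\alpha_*$. There are three regimes. For $s\ge q/2$, any positive regularity of $f$ is enough. For $q/4<s<q/2$, the two regularities compensate each other. For $s\le q/4$, the requirement stays at $\alpha>q/4$, however rough the contrasts are. Note that $\alpha$ is a H\"older exponent here, whereas the index used in \cite{BD18} measures the decay of Fourier coefficients.
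\end{remark}

\noindent The factors $1\pm R^{-c}$ do not affect exact separation constants. Let $\F'\subset\F$ be nonempty, let $\mathcal V\subset\U$ satisfy $\lambda\mathcal V\subset\mathcal V$ for $0<\lambda\le1$, and let $\mathcal N$ be any seminorm on $C^s$. Put $A(r)=\{u\in\mathcal V\colon\mathcal N(u)\ge r\}$. Let $r^{\rm P}_R(b)$ be the infimum of those $r$ for which some test has level $\gamma$ at every $f\in\F'$ and power at least $b$ on $\F'\times A(r)$. Let $r^{\rm G}_R(b)$ be the infimum of those $r$ for which $\inf_{f\in\F'}\beta(R,f,A(r))\ge b$.

\begin{corollary}\label{cor:radii}
If $\alpha>\alpha_*$, there is $c>0$ such that, for large $R$ and all $\F'$, $\mathcal V$, $\mathcal N$ and $b$,
\begin{equation*}
(1-R^{-c})\,r^{\rm G}_R(b-R^{-c})\le r^{\rm P}_R(b)\le(1+R^{-c})\,r^{\rm G}_R(b+R^{-c}).
\end{equation*}
\end{corollary}

\begin{remark}
The set $A$ may depend on $R$ and need not be convex, symmetric or of product form. In return, the test in Theorem \ref{thm:main}(i) comes from a minimax theorem and is not explicit. We have not tried to optimize the exponent $c$.
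\end{remark}

\subsection{Plan of the paper}
\noindent Section \ref{sec:background} recalls the standard tools and introduces the interpolating experiment. The results above are proved in Section \ref{sec:proofs}. The estimates on which those proofs rest, including the comparison of the two norms of the posterior mean, are established in Section \ref{sec:aux}.

\section{Background and notation}\label{sec:background}

\noindent The letters $C$ and $c$ denote positive constants that may change from line to line. These constants, those implied by $O(\cdot)$, and the meaning of ``large $R$'' never depend on the alternative, on the prior or on the element of $\F$ under consideration. The scalar product of $L^2(\nu)$ is $(\cdot,\cdot)$, and $\norm{\cdot}_2$ is the norm of $L^2(\nu)$ or of $L^2(\nu\otimes\nu)$.

\subsection{Labelled Poisson processes}
Let $X$ be the union of the two samples, and give $x\in X$ the sign $y_x=1$ or $y_x=-1$ according to whether it comes from $N_1$ or $N_2$. Then $X$ is a Poisson process with intensity $Rf$, and given $X$ the signs are independent with means $u(x)$ \cite[Proposition 1]{FLRB13}. Therefore
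\begin{equation}\label{eq:density}
\frac{d\Prob_{R,f,u}}{d\Prob_{R,1,0}}=\prod_{x\in X}f(x)\,\big(1+y_xu(x)\big).
\end{equation}
We shall use the Mecke formula \cite[Theorem 4.1]{LP17}: if $U$ is a Poisson process with constant intensity $a$, then $\E\sum_{x\in U}F(x,U)=a\int\E F(\theta,U\cup\{\theta\})\,\nu(d\theta)$ whenever either side converges absolutely.

\subsection{Tests and priors}
Consider a simple null hypothesis and a simple alternative with density $L$ with respect to it. By the Neyman--Pearson lemma, the largest power at level $\gamma$ is
\begin{equation}\label{eq:NP}
\min_{\lambda\ge0}\big\{\lambda\gamma+\E(L-\lambda)_+\big\}=1-\max_{0\le\lambda\le1/\gamma}\big\{\E\min(L,\lambda)-\lambda\gamma\big\},
\end{equation}
where expectations are taken under the null hypothesis.

Let $(P_i)$ be a family of laws dominated by a law $P$, and let $\mathcal T$ be a nonempty convex, weak$^*$ closed set of tests in $L^\infty(P)$. Since $\mathcal T$ is weak$^*$ compact, the minimax theorem \cite{Fan53} gives
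\begin{equation}\label{eq:minimax}
\max_{\varphi\in\mathcal T}\ \inf_i\int\varphi\,dP_i=\inf_\Pi\ \max_{\varphi\in\mathcal T}\ \sum_i\Pi(i)\int\varphi\,dP_i,
\end{equation}
where $\Pi$ ranges over finitely supported priors. This applies to tests of level $\gamma$ in \eqref{eq:wn}. It also applies to conditional tests, with $P=\Prob_{R,1,0}$: a test which satisfies the constraint for almost every $X$ can be set to zero on the remaining configurations.

By adding independent noise to $Y$, one sees that
\begin{equation}\label{eq:monotone}
\beta(R,f,A)\le\beta(R',f',A)\qquad\text{if }Rf\le R'f'\text{ on }\Tq.
\end{equation}
By thinning, $\beta^{\rm P}(R,f,A)$ is nondecreasing in $R$.

\subsection{Polynomial approximation on cubes}
Let $Q$ be a cube of side $h\le1$ and $\nu_Q$ the uniform probability on $Q$. Let $P_Q^\sigma$ be the orthogonal projection of $L^2(\nu_Q)$ onto the polynomials of degree less than $\sigma$. We use orthonormal bases of these polynomials that contain the constant $1$ and are obtained by rescaling a fixed basis on the unit cube. Their elements are bounded by $C$. Together with Taylor's formula, this gives
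\begin{equation}\label{eq:poly}
\sup_Q|P_Q^\sigma w|\le C\sup_Q|w|,\qquad\sup_Q|w-P_Q^\sigma w|\le Ch^\sigma\norm{w}_{C^\sigma}.
\end{equation}

\subsection{The interpolating experiment}\label{sub:interp}
Let $c_0>0$ be the constant of Lemma \ref{lem:loc}, and put $\delta=R^{-c_0}$. Fix $f_0\in\F$ and a finitely supported prior $\Pi$ on pairs $(f,u)\in\F\times\U$ such that
\begin{equation}\label{eq:local}
\norm{f-f_0}_\infty\le\delta,\qquad\norm{u}_\infty\le\delta.
\end{equation}
For a finite configuration $X$, set
\begin{equation*}
\ell(X)=\int\prod_{x\in X}f(x)\,d\Pi,\qquad d\Pi_X=\ell(X)^{-1}\prod_{x\in X}f(x)\,d\Pi.
\end{equation*}

Under a reference law $\Prob^\circ$, let $X$ be a Poisson process with constant intensity $R$. Give its points independent fair signs $y_x$ and independent marks $\tau_x$ uniform on $[0,1]$. Let $(W_v)_{v\ge0}$ be an independent cylindrical Brownian motion on $L^2(\nu)$; only finitely many of its coordinates will be used. From now on, $\Prob$ and $\E$ without indices refer to the law $d\Prob=\ell(X)\,d\Prob^\circ$. Under $\Prob$, the process $X$ is Poisson with random intensity $Rf$, where $f$ is drawn from $\Pi$, and the signs are still fair.

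At time $t\in[0,1]$ we reveal the signs of the points with $\tau_x\le t$. The other points form the set $U_t$. For $v\ge0$, define
\begin{equation*}
Z_{t,v}(u)=\prod_{x\in X\setminus U_t}\big(1+y_xu(x)\big)\cdot\exp\Big(\sqrt R\,W_v\big(u\sqrt{f_0}\big)-\frac{vR}2\int u^2f_0\,d\nu\Big),\qquad L=L_{t,v}=\int Z_{t,v}\,d\Pi_X.
\end{equation*}
Given $X$, the process $L$ is a positive martingale with mean one in each of $t$ and $v$. The variable $L_{1,0}$ is the conditional likelihood ratio of the signs. The variable $L_{0,v}$ is the likelihood ratio in \eqref{eq:wn}, with parameters $(vR,f_0)$, when $u$ is drawn from $\Pi_X$. We write $\post{\cdot}$ for the average over $(f,u)$ under the posterior $L^{-1}Z_{t,v}\,d\Pi_X$, and we put
\begin{equation*}
m(\theta)=\post{u(\theta)},\qquad\Gamma(\theta,\theta')=\post{u(\theta)u(\theta')}.
\end{equation*}

Let $\mathcal G$ be the set of $g\in C^4(0,\infty)$ with $|g|\le1$ and $|z^kg^{(k)}(z)|\le\sqrt z$ for $1\le k\le4$. For $g\in\mathcal G$, put $\omega(z)=z^2g''(z)/2$ and $\Psi(t,v)=\E[g(L_{t,v})\mid X]$. In the variable $v$ one has $dL=\sqrt R\,L\,dW_v(m\sqrt{f_0})$, so It\^o's formula yields
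\begin{equation}\label{eq:dv}
\partial_v\Psi=\E\Big[\omega(L)\,R\int m^2f_0\,d\nu\ \Big|\ X\Big].
\end{equation}
The same computation for $g(z)=\sqrt z$, where $\omega(z)=-\sqrt z/8$, together with $0\le\E\sqrt L\le1$, gives
\begin{equation}\label{eq:budget}
\int_0^1I(t,v)\,dv\le8,\qquad\text{where }I(t,v):=\E\Big[\sqrt L\,R\int m^2f_0\,d\nu\Big].
\end{equation}
In the variable $t$, each point $x\in U_t$ is revealed at rate $1/(1-t)$, and this multiplies $L$ by $1+y_xm(x)$. Since $y_x$ is a fair sign and $|m|\le\delta\le1/2$, a Taylor expansion of order four yields
\begin{equation}\label{eq:dt}
\partial_t\Psi=\E\Big[\big(\omega(L)+O(\delta^2\sqrt L)\big)\,\frac1{1-t}\sum_{x\in U_t}m(x)^2\ \Big|\ X\Big].
\end{equation}
Finally, \eqref{eq:local} and the bound $f_0\ge1/M$ imply that
\begin{equation}\label{eq:addone}
\text{adding one point to $X$, revealed or not, multiplies $L$ by $e^{O(\delta)}$.}
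\end{equation}

\begin{definition}\label{def:weight}
A \emph{stable weight} is a random variable $\Omega=\psi(X)\chi(L)$, where $|\psi|\le1$, the function $\psi$ changes by at most $\delta$ when a point is added to $X$, and $\chi\in C^1(0,\infty)$ satisfies $|\chi(z)|+|z\chi'(z)|\le\sqrt z$. Its \emph{discrepancy} is
\begin{equation*}
\D_\Omega(t,v)=\E\Big[\Omega\,\Big(\frac1{1-t}\sum_{x\in U_t}m(x)^2-R\int m^2f_0\,d\nu\Big)\Big].
\end{equation*}
\end{definition}

\section{Proofs of the main results}\label{sec:proofs}

\noindent The condition $\alpha>\alpha_*$ means that $\alpha>q/4$ or $\alpha+s>q/2$. In either case, and also when $\Pi$ is carried by $\{f=f_0\}$, Lemmas \ref{lem:regimeA} and \ref{lem:regimeB} provide $c_1\in(0,c_0]$ such that, for large $R$,
\begin{equation}\label{eq:sampling}
\int_0^1|\D_\Omega(t,v)|\,dv\le R^{-c_1}\qquad\text{for all stable weights $\Omega$ and all }t\le1-R^{-c_1}.
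\end{equation}
We first deduce a local version of the results.

\begin{proposition}\label{prop:local}
Let $f_0\in\F$, and let $\F_0\subset\F$ and $A_0\subset\U$ be sets whose elements satisfy \eqref{eq:local}. Assume that $\alpha>\alpha_*$ or that $\F_0=\{f_0\}$. Put $\eta=R^{-c_1/11}$. For large $R$, there is a conditional test $\varphi$ of level $\gamma$ such that
\begin{equation}\label{eq:loclower}
\inf_{f\in\F_0,\ u\in A_0}\E_{R,f,u}\,\varphi\ge\beta\big((1-2\eta)R,f_0,A_0\big)-C\eta.
\end{equation}
Moreover,
\begin{equation}\label{eq:locupper}
\beta^{\rm P}\big((1-2\eta)R,f_0,A_0\big)\le\beta(R,f_0,A_0)+C\eta.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the sets are nonempty. Let $\Pi$ be a finitely supported prior on $\F_0\times A_0$ or on $\{f_0\}\times A_0$, and let $J=[1-2\eta,1-\eta]$.

\smallskip\noindent\emph{Step 1: smooth functions of the likelihood ratio.} For $g\in\mathcal G$, define
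\begin{equation*}
\psi(X)=\frac1\eta\int_J\big(\Psi(z,0)-\Psi(0,z)\big)\,dz=\frac1\eta\int_J\int_0^z(\partial_t\Psi-\partial_v\Psi)(t,z-t)\,dt\,dz.
\end{equation*}
Clearly $|\psi|\le2$. By \eqref{eq:addone} and $\E[\sqrt L\mid X]\le1$, the function $\psi$ changes by $O(\delta)$ when a point is added. Hence $\psi(X)\omega(L)/C$ is a stable weight, and so is $\sqrt L/2$. By \eqref{eq:dv} and \eqref{eq:dt},
\begin{equation*}
\big|\E\big[\psi\,(\partial_t\Psi-\partial_v\Psi)\big]\big|\le|\D_{\psi\,\omega(L)}|+C\delta^2\big(I+|\D_{\sqrt L}|\big).
\end{equation*}
Multiply the definition of $\psi$ by $\psi$ and take expectations. The domain of integration lies in $\{t\le1-\eta,\ v\le1\}$, so \eqref{eq:budget} and \eqref{eq:sampling} give
\begin{equation}\label{eq:psi}
\E\psi^2\le C\eta^{-1}R^{-c_1}=C\eta^{10}.
\end{equation}

\smallskip\noindent\emph{Step 2: smoothing.} Put $G_\lambda(t,v)=\E[\min(L_{t,v},\lambda)\mid X]$ and
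\begin{equation*}
\Delta(X)=\sup_{0\le\lambda\le1/\gamma}\Big|\frac1\eta\int_J\big(G_\lambda(z,0)-G_\lambda(0,z)\big)\,dz\Big|.
\end{equation*}
Fix a smooth function $\varsigma$ with $\varsigma(z)=\min(z,0)$ for $|z|\ge1$. The function $g_\lambda(z)=\lambda+\eta\,\varsigma((z-\lambda)/\eta)$ is within $C\eta$ of $\min(z,\lambda)$. It is constant for $z\ge\lambda+\eta$, and so $\eta^3g_\lambda/C\in\mathcal G$. Since $G_\lambda$ is $1$-Lipschitz in $\lambda$, the supremum can be restricted to a grid of $C/\eta$ points at a cost $C\eta$. By \eqref{eq:psi},
\begin{equation*}
\E\Delta\le C\eta+C\eta^{-1}\eta^{-3}\eta^5\le C\eta.
\end{equation*}
By Jensen's inequality, $G_\lambda$ is nonincreasing in $t$ and in $v$. Therefore, for all $\lambda\le1/\gamma$,
\begin{equation}\label{eq:compare}
G_\lambda(1,0)\le G_\lambda(0,1-2\eta)+\Delta,\qquad G_\lambda(1-2\eta,0)\ge G_\lambda(0,1)-\Delta.
\end{equation}

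\smallskip\noindent\emph{Step 3: duality.} By \eqref{eq:density}, under the mixture $\int\Prob_{R,f,u}\,d\Pi$ the configuration $X$ has the same law as under $\Prob$, and the signs have conditional density $L_{1,0}$. Apply the Neyman--Pearson test conditionally on $X$. By \eqref{eq:NP} and the first inequality in \eqref{eq:compare}, its conditional power is at least the Neyman--Pearson power for $L_{0,1-2\eta}$, minus $\Delta(X)$. The latter power is the best average power in the Gaussian model for a prior carried by $A_0$. It is thus at least $\beta((1-2\eta)R,f_0,A_0)$, whatever $X$ is. Averaging over $X$ and using \eqref{eq:minimax} proves \eqref{eq:loclower}.

If $\Pi$ is carried by $\{f_0\}\times A_0$, then $\Pi_X=\Pi$, and $L_{1-2\eta,0}$ is the likelihood ratio of the mixture in the Poisson model with parameters $((1-2\eta)R,f_0)$. Take expectations in the second inequality of \eqref{eq:compare} and apply \eqref{eq:NP}. This bounds the left side of \eqref{eq:locupper} by $C\eta$ plus the best $\Pi$-average power in the Gaussian model with parameters $(R,f_0)$. By \eqref{eq:minimax}, the infimum of that power over $\Pi$ is $\beta(R,f_0,A_0)$.
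\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $A_0=\{u\in A\colon\norm u_\infty\le\delta\}$. By independent thinning, split the data into two independent parts of expected sizes $\delta R$ and $R'=(1-\delta)R$. From the positions in the first part, compute the estimator $\hat f$ of Lemma \ref{lem:loc}. To the second part, apply the test given by Proposition \ref{prop:local} for the size $R'$, with $f_0=\hat f$ and $\F_0=\{f\in\F\colon\norm{f-\hat f}_\infty\le\delta\}$. This is allowed because $\delta\le(R')^{-c_0}$. Averaging over the thinning yields a conditional test $\varphi_1$ of level $\gamma$.

With probability at least $1-\delta$ we have $f\in\F_0$, and then $\hat f\ge(1-M\delta)f$. By \eqref{eq:loclower} and \eqref{eq:monotone}, for all $f\in\F$ and $u\in A_0$,
\begin{equation*}
\E_{R,f,u}\,\varphi_1\ge\beta\big((1-C\eta)R,f,A\big)-C\eta,
\end{equation*}
where we used $\delta\le\eta$ and $A_0\subset A$. Let $\varphi_2$ be the test of Lemma \ref{lem:loc}, and put
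\begin{equation}\label{eq:combine}
\varphi=\max\big((1-\delta/\gamma)\varphi_1,\ \varphi_2\big).
\end{equation}
This is a conditional test of level $\gamma$. Its power is at least that of $\varphi_1$ minus $\delta/\gamma$ on $A_0$, and at least $1-\delta$ on $A\setminus A_0$. The claim follows for any $c<c_1/11$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The alternatives will be half-spaces $A_R=\{u\in\U\colon\int u\,d\nu\ge r\}$, with $r=r(R)$. Let $\Phi$ be the standard normal distribution function. In the Gaussian model of size $R'$, the statistic $\int dY$ has mean $\int u\,d\nu$ and known variance at most $M/R'$. Hence
\begin{equation}\label{eq:halfspace}
\inf_{f\in\F}\beta(R',f,A_R)\ge\Phi\big(\Phi^{-1}(\gamma)+r\sqrt{R'/M}\big).
\end{equation}

Let $w\ne0$ be a smooth function supported inside the open unit cube, with $|w|\le1$ and $\int w=0$. Divide $\Tq$ into $n^q$ equal cubes, where $\lambda:=Rn^{-q}\le1$, and let $w_i$ be the copy of $w$ dilated to fit the $i$-th cube. For independent fair signs $\sigma_i$, put
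\begin{equation*}
S=\sum_i\sigma_iw_i,\qquad f_\sigma=1+bS,\qquad u_\sigma=-aS(1-bS).
\end{equation*}
Here $b=\varepsilon n^{-\alpha}$ and $a=\varepsilon n^{-s'}$, where $s'\ge\max(s,\alpha)$ is chosen below. If the constant $\varepsilon\le1/2$ is small enough, then $f_\sigma\in\F$ and $u_\sigma\in\U$. Moreover $a\le b$, and $\int u_\sigma\,d\nu=ab\int w^2=:r$. Thus $u_\sigma\in A_R$, although $f_\sigma u_\sigma=-aS(1-b^2S^2)$ is odd in $\sigma$.

Let $\bar P_0$ and $\bar P_1$ be the averages over $\sigma$ of $\Prob_{R,f_\sigma,0}$ and $\Prob_{R,f_\sigma,u_\sigma}$. Both are products over the cubes, and under both the number of points in a cube is Poisson with mean $\lambda$. Given that the $i$-th cube contains $k$ labelled points $(x_j,y_j)$, their densities with respect to uniform positions and fair signs are
\begin{equation*}
p_0=\E_\sigma\prod_{j\le k}(1+\sigma_i\xi_j),\qquad p_1=\E_\sigma\prod_{j\le k}(1+\sigma_i\xi_j'),
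\end{equation*}
where $\xi_j=bw_i(x_j)$ and $\xi_j'=\xi_j-ay_jw_i(x_j)(1-\xi_j^2)$. After expanding the products, only subsets of even size remain. Since $|\xi_j'-\xi_j|\le a$ and $|\xi_j|,|\xi_j'|\le2b\le1$, a subset of size $l\ge2$ contributes at most $2lab$ to $|p_1-p_0|$. So $p_1=p_0$ for $k\le1$, and $|p_1-p_0|\le abk2^k$ in general. As $p_0\ge2^{-k}$, the $\chi^2$ divergence on one cube is at most
\begin{equation*}
\sum_{k\ge2}\frac{\lambda^k}{k!}\,a^2b^2k^28^k\le C\lambda^2r^2.
\end{equation*}
The relative entropy is additive and bounded by the $\chi^2$ divergence. Pinsker's inequality then gives $\norm{\bar P_1-\bar P_0}_{\rm TV}\le Cr\sqrt{R\lambda}$. Consequently, every test of level $\gamma$ on $\F$ satisfies
\begin{equation}\label{eq:hidden}
\inf_{f\in\F}\ \inf_{u\in A_R}\E_{R,f,u}\,\varphi\le\gamma+Cr\sqrt{R\lambda}.
\end{equation}

If $\alpha\le\alpha_*$, we may take $s'=q/2-\alpha$, and then $r\sqrt R$ is a constant multiple of $\sqrt\lambda$. Choose $n=\lceil(R/\lambda_0)^{1/q}\rceil$ with $\lambda_0\in(0,1)$, so that $\lambda\to\lambda_0$. For large $R$, the right side of \eqref{eq:hidden} is at most $\gamma+C\lambda_0$, and that of \eqref{eq:halfspace} with $R'=\kappa R$ is at least $\gamma+c\sqrt{\kappa\lambda_0}$. A small $\lambda_0$ gives \eqref{eq:negative}.

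If $\alpha<\alpha_*$, take $s'=\max(s,\alpha)$ and write $\alpha+s'=(1-\vartheta)q/2$ with $\vartheta\in(0,1)$. Choose $n=\lceil R^{(1+\vartheta)/q}\rceil$. Then $r^2R$ is of order $R^{\vartheta^2}$, while $r^2R\lambda$ is of order $R^{\vartheta^2-\vartheta}\to0$. The last assertion follows from \eqref{eq:halfspace} and \eqref{eq:hidden}, with $c=\vartheta^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
For the lower bound, use \eqref{eq:loclower} with $\F_0=\{f\}$ and then \eqref{eq:combine}. For the upper bound, let $R'=(1+3\eta)R$, let $\eta'$ and $\delta'$ be the values of $\eta$ and $\delta$ at $R'$, and let $A_0=\{u\in A\colon\norm u_\infty\le\delta'\}$. Since $(1-2\eta')R'\ge R$, inequality \eqref{eq:locupper} gives $\beta^{\rm P}(R,f,A)\le\beta(R',f,A_0)+C\eta$. The construction \eqref{eq:combine}, carried out in the Gaussian model, gives $\beta(R',f,A_0)\le\beta(R',f,A)+\delta'/\gamma$.
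\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:radii}]
For $0<\lambda\le1$ we have $\lambda A(r)\subset A(\lambda r)$. Scaling in \eqref{eq:wn} therefore gives, for every $R'$,
\begin{equation*}
\beta(\lambda^2R',f,A(r))=\beta(R',f,\lambda A(r))\ge\beta(R',f,A(\lambda r)).
\end{equation*}
The upper bound follows from Theorem \ref{thm:main}(i), with $R'=R$ and $\lambda^2=1-R^{-c}$. The lower bound follows from Proposition \ref{prop:oracle}, with $R'=(1+R^{-c})R$ and $\lambda^2=R/R'$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\noindent The first lemma is the localization used above.

\begin{lemma}\label{lem:loc}
There is $c_0>0$ such that the following holds for large $R$, with $\delta=R^{-c_0}$.
\begin{enumerate}[(a)]
\item From a Poisson process with intensity $\delta Rf$, one can build an estimator $\hat f$ with values in a finite subset of $\F$ such that $\norm{\hat f-f}_\infty\le\delta$ with probability at least $1-\delta$, for every $f\in\F$.
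\item There is a conditional test of level $\delta$ whose power is at least $1-\delta$ at every $(f,u)\in\F\times\U$ with $\norm u_\infty>\delta$. For each $f\in\F$, a test with the same level and power exists in the model \eqref{eq:wn}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\min(\alpha,s,1)$ and divide $\Tq$ into cubes of side $h=1/\lceil\delta^{-2/\sigma}\rceil$. On each cube, $f$ and $u$ oscillate by $O(\delta^2)$. Fix $c_0<(10+4q/\sigma)^{-1}$, so that $Rh^{2q}\ge\delta^{-10}$ for large $R$.

(a) Each value of the histogram has variance at most $M/(\delta Rh^q)$. By Chebyshev's inequality and a union bound, the histogram is uniformly within $C\delta^2$ of $f$ with probability at least $1-M\delta^5$. Take for $\hat f$ its nearest point in a finite $\delta^2$-net of $\F$ for the sup norm.

(b) Let $k_Q$ be the number of points in the cube $Q$ and $S_Q$ the sum of their signs. Reject if $S_Q^2>\delta^{-1}h^{-q}k_Q$ for some $Q$. By Chebyshev's inequality, this is a conditional test of level $\delta$. If $\norm u_\infty>\delta$, then on some cube $Q$ the function $u$ has constant sign and $|u|\ge\delta/2$. Put $\lambda=R\int_Qf\,d\nu\ge\delta^{-10}h^{-q}/M$. The variable $S_Q$ has variance $\lambda$ and a mean of modulus at least $\lambda\delta/2$. With probability at least $1-17/(\lambda\delta^2)$ we thus have $|S_Q|\ge\lambda\delta/4$ and $k_Q\le2\lambda$, and then the test rejects. In the Gaussian model, use $S_Q=R\int_Qf\,dY$ and $k_Q=R\int_Qf\,d\nu$.
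\end{proof}

\noindent The remaining lemmas are set in the framework of Subsection \ref{sub:interp}. The next one extends \eqref{eq:budget} from the posterior mean to the posterior second moment. The reason behind it is that, when $R\norm\Gamma_2$ is large, a quadratic statistic detects the signal from very few further observations, so that $\E\sqrt L$ must decrease quickly.

\begin{lemma}\label{lem:second}
For large $R$ and every $t\in[0,1]$,
\begin{equation*}
\int_0^1\E\big[\sqrt L\,R\norm\Gamma_2\big]\,dv\le C\log^2R.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\tilde u=u\sqrt{f_0}$ and $\tilde\Gamma=\post{\tilde u\otimes\tilde u}$, so that $\norm\Gamma_2\le M\norm{\tilde\Gamma}_2$. Condition on all the data at time $(t,v)$, and suppose that $\tilde\Gamma\ne0$. Write $\tilde\Gamma/\norm{\tilde\Gamma}_2=\sum_ka_k\,e_k\otimes e_k$, where the $e_k$ are orthonormal, $a_k\ge0$ and $\sum_ka_k^2=1$. The function $S(u)=R\sum_ka_k(\tilde u,e_k)^2$ satisfies $0\le S\le R$ and $\post S=R\norm{\tilde\Gamma}_2$.

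Fix $\lambda\in[1,R]$ and put $v'=16\lambda^{-1}\log R$. The ratio $\Lambda=L_{t,v+v'}/L_{t,v}$ is the likelihood ratio of the Gaussian increment when $u$ is drawn from the current posterior. Consider
\begin{equation*}
T=\sum_ka_k(\xi_k^2-1),\qquad\xi_k=(W_{v+v'}-W_v)(e_k)/\sqrt{v'}.
\end{equation*}
Without signal, the $\xi_k$ are independent standard Gaussian variables. Since $\log\E e^{z(\xi_k^2-1)}\le2z^2$ for $0\le z\le1/4$, we have $\E e^{T/4}\le2$. The event $B=\{T>8\log R\}$ therefore has probability at most $2R^{-2}$. With signal $u$, the statistic $T$ has mean $v'S(u)$ and variance at most $2+4v'S(u)$. If $S(u)\ge\lambda$, Chebyshev's inequality shows that $B$ has probability at least $1/2$.

Denote the conditional expectation by $\E'$. From $\Lambda\le2+2(\sqrt\Lambda-1)^2$ and $\E'\Lambda=1$ we obtain
\begin{equation*}
\tfrac12\post{\mathbf 1_{\{S\ge\lambda\}}}\le\E'[\Lambda\mathbf 1_B]\le4R^{-2}+4\big(1-\E'\sqrt\Lambda\big).
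\end{equation*}
When $\tilde\Gamma=0$ we set $S=0$, and the outer inequality is trivial. Multiply by $\sqrt{L_{t,v}}$ and take expectations. With $H(v)=\E\sqrt{L_{t,v}}\in[0,1]$, this gives
\begin{equation*}
\int_0^1\E\big[\sqrt L\,\post{\mathbf 1_{\{S\ge\lambda\}}}\big]\,dv\le8R^{-2}+8\int_0^1\big(H(v)-H(v+v')\big)\,dv\le8R^{-2}+\frac{128\log R}\lambda.
\end{equation*}
It remains to integrate over $\lambda$, using $\post S\le1+\int_1^R\post{\mathbf 1_{\{S\ge\lambda\}}}\,d\lambda$.
\end{proof}

\noindent The exponent $q/4$ enters through the following deterministic inequality.

\begin{lemma}\label{lem:multiplier}
Let $w(\theta)=\post{u(\theta)(f-f_0)(\theta)}$. If $\alpha>q/4$, then
$\norm w_2\le C\delta^{1-q/(4\alpha)}\norm\Gamma_2^{1/2}$.
\end{lemma}

\begin{proof}
Let $P_j$ act as $P_Q^\alpha$ on each dyadic cube $Q$ of side $2^{-j}$, and let $P_{-1}=0$. Then $f-f_0=\sum_{j\ge0}d_j$ with $d_j=(P_j-P_{j-1})(f-f_0)$. By \eqref{eq:poly} and \eqref{eq:local}, $\norm{d_j}_\infty\le Cb_j$, where $b_j=\min(\delta,2^{-j\alpha})$. On a cube $Q$ of side $2^{-j}$, the function $d_j$ is a combination of a bounded number of fixed bounded polynomials. The coefficients depend on $f$ and are bounded by $Cb_j$.

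If $a=a(f)$ is a scalar with $|a|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\norm{\mathbf 1_Q\post{au}}_2^2=\sup_{\norm e_2=1}\post{a\,(u,\mathbf 1_Qe)}^2\le\sup_{\norm e_2=1}\post{(u,\mathbf 1_Qe)^2}\le\norm{\mathbf 1_{Q\times Q}\Gamma}_2.
\end{equation*}
There are $2^{jq}$ cubes and the sets $Q\times Q$ are disjoint, so the right sides add up to at most $2^{jq/2}\norm\Gamma_2$. Hence $\norm{\post{ud_j}}_2\le Cb_j2^{jq/4}\norm\Gamma_2^{1/2}$. Finally, $\sum_jb_j2^{jq/4}\le C\delta^{1-q/(4\alpha)}$ because $\alpha>q/4$.
\end{proof}

\noindent We can now prove \eqref{eq:sampling} in the first regime. The argument does not use the smoothness of the contrasts.

\begin{lemma}\label{lem:regimeA}
If $\alpha>q/4$, or if $\Pi$ is carried by $\{f=f_0\}$, then \eqref{eq:sampling} holds for some $c_1>0$.
\end{lemma}

\begin{proof}
A superscript $\theta$ indicates that an unrevealed point has been added at $\theta$. Under $\Prob^\circ$, the set $U_t$ is a Poisson process with intensity $(1-t)R$, independent of the revealed points. Also $\ell(X\cup\{\theta\})=\ell(X)\bar f(\theta)$, where $\bar f=\int f\,d\Pi_X=f_0+O(\delta)$. The Mecke formula gives
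\begin{equation*}
\E\Big[\frac\Omega{1-t}\sum_{x\in U_t}m(x)^2\Big]=R\int\E\big[\bar f(\theta)\,\Omega^\theta\,m^\theta(\theta)^2\big]\,\nu(d\theta).
\end{equation*}
By \eqref{eq:addone} and Definition \ref{def:weight}, $\Omega^\theta=\Omega+O(\delta\sqrt L)$. The new point reweights the posterior by $f(\theta)$. With $w$ as in Lemma \ref{lem:multiplier}, it follows that
\begin{equation*}
m^\theta(\theta)=\frac{f_0(\theta)m(\theta)+w(\theta)}{\post{f(\theta)}}=m(\theta)+O\big(\delta|m(\theta)|+|w(\theta)|\big).
\end{equation*}
Therefore
\begin{equation*}
|\D_\Omega(t,v)|\le CR\,\E\Big[\sqrt L\,\big(\delta\norm m_2^2+\norm m_2\norm w_2+\norm w_2^2\big)\Big].
\end{equation*}
If $\Pi$ is carried by $\{f=f_0\}$, then $w=0$, and the integral over $v$ is at most $C\delta$ by \eqref{eq:budget}. If $\alpha>q/4$, note that $\Gamma-m\otimes m$ is positive semidefinite, so that $\norm m_2^2\le\norm\Gamma_2$. Lemmas \ref{lem:second} and \ref{lem:multiplier} then bound the integral by $C\delta^{1-q/(4\alpha)}\log^2R$.
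\end{proof}

\noindent In the second regime, the function $w$ is no longer controlled by Lemma \ref{lem:multiplier}. We resample instead all the unrevealed points of a small cube. On this cube, the polynomial part of $m$ may depend on the points in an arbitrary way, but it ranges over a space of bounded dimension. Up to an error governed by $\alpha+s$, the rest of $m$ depends on the points only through a few empirical moments.

\begin{lemma}\label{lem:regimeB}
If $\alpha+s>q/2$, then \eqref{eq:sampling} holds for some $c_1>0$.
\end{lemma}

\begin{proof}
Divide $\Tq$ into cubes of side $h=1/\lceil R^{(1-\kappa)/q}\rceil$. Put $K=Rh^q$, which is of order $R^\kappa$, and $\rho=K^{-1/8}$. Since $2(\alpha+s)>q$, we can fix $\kappa>0$ so small that, for large $R$,
\begin{equation}\label{eq:scales}
K\big(\delta+h^{\min(\alpha,1)}\big)\le\rho,\qquad K\le h^{-1/2},\qquad RK^2h^{2(\alpha+s)}\le\rho^2.
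\end{equation}
In view of \eqref{eq:budget}, it is enough to prove that
\begin{equation}\label{eq:goal}
|\D_\Omega(t,v)|\le C\rho\,\big(1+I(t,v)\big)\qquad\text{for }t\le1-K^{-1/2}.
\end{equation}
We split the sum and the integral in $\D_\Omega$ according to the cubes.

\smallskip\noindent\emph{Step 1: conditioning.} Fix a cube $Q$, and let $x_1,\dots,x_k$ be the points of $U_t\cap Q$, in random order. Put $\bar k=(1-t)R\int_Qf_0\,d\nu\ge\sqrt K/M$. Under $\Prob$, the number $k$ is a mixture of Poisson variables with means $\bar k(1+O(\delta))$. Hence $|k-\bar k|\le\rho\bar k$ outside an event of probability at most $2\exp(-cK^{1/4})$. Since $\E L=1$ and $|m|\le1$, the Cauchy--Schwarz inequality shows that these exceptional events contribute less than any power of $R$ to $\D_\Omega$. We assume from now on that $|k-\bar k|\le\rho\bar k$. In particular $c\sqrt K\le k\le CK$, and
\begin{equation}\label{eq:count}
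\frac k{1-t}=\big(1+O(\rho)\big)Rh^qf_0(\theta)\qquad\text{for all }\theta\in Q.
\end{equation}
Let $\E_Q$ be the conditional expectation under $\Prob^\circ$ given $k$ and all the data other than the positions $x_1,\dots,x_k$. Under $\E_Q$ these positions are independent with law $\nu_Q$. Let $\nu_k$ be their empirical measure.

\smallskip\noindent\emph{Step 2: structure of the posterior mean.} On $Q$, write
\begin{equation*}
m=p+\post{u^\perp},\qquad p=\post{P_Q^su},\qquad u^\perp=u-P_Q^su.
\end{equation*}
By \eqref{eq:poly}, $|p|\le C$ and $|u^\perp|\le Ch^s$. Let $\mathbf e$ be the vector of nonconstant basis polynomials of degree less than $\alpha$ on $Q$. This vector is empty if $\alpha\le1$. Since $\norm{\log f}_{C^\alpha}\le C$, \eqref{eq:poly} gives
\begin{equation*}
\log f=a_0(f)+\mathbf a(f)\cdot\mathbf e+O(h^\alpha)\quad\text{on }Q,\qquad|\mathbf a(f)|\le Ch.
\end{equation*}
The posterior depends on $x_1,\dots,x_k$ only through the factor
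\begin{equation*}
\prod_{i\le k}f(x_i)=\exp\big(ka_0(f)+\mathbf a(f)\cdot T+O(Kh^\alpha)\big),\qquad T=\sum_{i\le k}\mathbf e(x_i).
\end{equation*}
Hence there is a finitely supported probability $\Pi'$, not depending on these positions, such that on $Q$
\begin{equation*}
\post{u^\perp}=F(T)+O(Kh^{\alpha+s}),\qquad F(T)=\frac{\int u^\perp e^{\mathbf a\cdot T}\,d\Pi'}{\int e^{\mathbf a\cdot T}\,d\Pi'}.
\end{equation*}
Let $N=\lceil2\alpha\rceil$. At each point of $Q$, a derivative of order $N$ of $F$ with respect to $T$ is a joint cumulant of $u^\perp$ and $N$ coordinates of $\mathbf a$ under a tilted law. It is therefore bounded by $Ch^{s+N}$. Since $|T|\le CK\le Ch^{-1/2}$, replacing $F$ by its Taylor polynomial of degree $N-1$ at the origin costs at most $Ch^{s+N/2}\le Ch^{s+\alpha}$. With $z=T/\sqrt k$, we conclude from \eqref{eq:scales} that
\begin{equation}\label{eq:structure}
m=p+r+O\big(\rho/\sqrt R\big)\quad\text{on }Q,\qquad r=\sum_{|\mathbf j|<N}z^{\mathbf j}\,r_{\mathbf j},
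\end{equation}
where $\mathbf j$ is a multi-index. The functions $r_{\mathbf j}$ do not depend on $x_1,\dots,x_k$. They are linear combinations of the functions $u^\perp$, so they are orthogonal in $L^2(\nu_Q)$ to the polynomials of degree less than $s$.

\smallskip\noindent\emph{Step 3: comparison of the two norms.} The vectors $\mathbf e(x_i)$ are independent, bounded and centered, with identity covariance, and their law does not depend on $Q$ or $R$. The matrix $(\E_Qz^{\mathbf j+\mathbf j'})$ thus converges as $k\to\infty$ to the Gram matrix of the monomials under the standard Gaussian law, which is positive definite. It follows that
\begin{equation*}
\sum_{\mathbf j}\nu_Q(r_{\mathbf j}^2)\le CD,\qquad\text{where }D:=\E_Q\nu_Q(r^2).
\end{equation*}
The points $x_1$ and $x_2$ contribute $O(k^{-1/2})$ to $z$, and the moments of $z$ are bounded. Therefore, uniformly in $x_1$ and $x_2$,
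\begin{equation}\label{eq:gram}
\E_Q\big[z^{\mathbf j+\mathbf j'}\mid x_1,x_2\big]=\E_Qz^{\mathbf j+\mathbf j'}+O(k^{-1/2}).
\end{equation}

We now treat the three terms of $(p+r)^2$. First, \eqref{eq:gram} gives
\begin{equation*}
\E_Q\nu_k(r^2)=\E_Q\,r(x_1)^2=D+O(k^{-1/2}D).
\end{equation*}
Second, let $e$ be a basis polynomial of degree less than $s$. By \eqref{eq:gram} and the identities $\nu_Q(er_{\mathbf j})=0$,
\begin{equation*}
\E_Q\big[\nu_k(er)^2\big]\le CD/k+\big|\E_Q\big[(er)(x_1)\,(er)(x_2)\big]\big|\le Ck^{-1/2}D.
\end{equation*}
Expanding $p$ in the basis and using the Cauchy--Schwarz inequality, we obtain
\begin{equation*}
\E_Q|\nu_k(pr)|\le Ck^{-1/4}\big(D\;\E_Q\nu_Q(p^2)\big)^{1/2}.
\end{equation*}
Third, apply Hoeffding's inequality to the entries of the empirical Gram matrix of the basis. Outside an event of probability $Ce^{-c\sqrt k}$, all polynomials $p$ of degree less than $s$ satisfy $|\nu_k(p^2)-\nu_Q(p^2)|\le k^{-1/4}\nu_Q(p^2)$. On the exceptional event we use $|p|\le C$.

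Put $\tilde m=p+r$, so that $\nu_Q(\tilde m^2)=\nu_Q(p^2)+\nu_Q(r^2)$. Since $k^{-1/4}\le C\rho$, the three estimates yield
\begin{equation*}
\big|\E_Q(\nu_k-\nu_Q)(\tilde m^2)\big|\le C\rho\,\big(\E_Q\nu_Q(\tilde m^2)+R^{-1}\big).
\end{equation*}
By \eqref{eq:structure}, $|m^2-\tilde m^2|\le\rho\,\tilde m^2+C\rho/R$ and $\tilde m^2\le2m^2+C/R$ on $Q$. Hence
\begin{equation}\label{eq:cell}
\big|\E_Q(\nu_k-\nu_Q)(m^2)\big|\le C\rho\,\big(\E_Q\nu_Q(m^2)+R^{-1}\big).
\end{equation}
In particular, $\E_Q\nu_k(m^2)\le C(\E_Q\nu_Q(m^2)+R^{-1})$.

\smallskip\noindent\emph{Step 4: the weights.} Let $x_1,\dots,x_k$ move inside $Q$. Then $\log\ell(X)$ varies by $O(Kh^{\min(\alpha,1)})$. By \eqref{eq:addone} and Definition \ref{def:weight}, $\log L$ and $\psi(X)$ vary by $O(K\delta)$. In view of \eqref{eq:scales}, the quantity $\ell\sqrt L$ varies by a factor $1+O(\rho)$, and $\ell\,\Omega$ varies by $O(\rho\,\ell\sqrt L)$. Freezing these two quantities at one fixed placement of the points and using \eqref{eq:cell}, we get
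\begin{equation*}
\big|\E_Q\big[\ell\,\Omega\,(\nu_k-\nu_Q)(m^2)\big]\big|\le C\rho\,\E_Q\big[\ell\sqrt L\,\big(\nu_Q(m^2)+R^{-1}\big)\big].
\end{equation*}
Multiplying by $k/(1-t)$ and using \eqref{eq:count} gives
\begin{equation*}
\Big|\E_Q\Big[\ell\,\Omega\,\Big(\frac1{1-t}\sum_{i\le k}m(x_i)^2-R\int_Qm^2f_0\,d\nu\Big)\Big]\Big|\le C\rho\,\E_Q\Big[\ell\sqrt L\,\Big(R\int_Qm^2f_0\,d\nu+h^q\Big)\Big].
\end{equation*}
Take expectations under $\Prob^\circ$, recall that $d\Prob=\ell\,d\Prob^\circ$, and sum over the $h^{-q}$ cubes. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
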